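\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{Sharp Comparison of Ball Probabilities through Kernel Mean Embeddings and its Application to Gaussian Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayati, Fukumizu and Parvardeh showed that, of two probability measures on a Hilbert space, the one with the larger kernel mean at a point gives more mass to some ball around that point. We obtain dimension-free comparisons at a prescribed radius, however small. Suppose that the measure with the larger kernel means is log-concave and gives a ball mass $a<1/e$. For the Gaussian and Laplace kernels, the other measure then gives that ball mass at most $ea\log(1/a)$, and the underlying inequality is optimal. Among all continuous positive definite radial kernels, we characterize those that admit a bound of this type tending to zero with $a$. For two log-concave measures, a relative error $\varepsilon$ in the Gaussian or Laplace kernel means over a short window of bandwidths gives a relative error $O(1/\log\log(1/\varepsilon))$ in the ball probabilities, and this rate is optimal too. As an application, we find the exact almost sure small-ball ratio of any two equivalent Gaussian measures.
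\end{abstract}

\section{Introduction}

A random function has no Lebesgue density, so statistical models for functional data are naturally compared through the probabilities they give to small balls. These probabilities are hard to compute. Delaigle and Hall \cite{DH} approximated their logarithm by means of the densities of principal component scores. Hayati, Fukumizu and Parvardeh \cite{HFP} proposed instead to use the kernel mean
\[
m_P(y)=\int\psi(\|x-y\|)\,P(dx)
\]
as a pseudo-likelihood. It has a closed form for Gaussian models and the Gaussian kernel.

Their justification is \cite[Theorem 1]{HFP}: if $m_{P_2}(y)>m_{P_1}(y)$, then $P_2(B_r(y))>P_1(B_r(y))$ for some $r$, which their proof bounds from above in terms of the kernel and the difference of the kernel means. Their Corollary 2 is the same statement for one measure and two centres. The radius cannot be chosen, it need not be small, and the ratio of the two probabilities is not estimated. Wynne and Duncan \cite{WD} and Ziegel, Ginsbourger and D\"umbgen \cite{ZGD} proved that radial kernel embeddings are injective on Hilbert spaces, and Wynne and Nagy \cite{WN} identified kernel means with the $h$-depth. Injectivity, however, does not compare the probabilities of a given ball.

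The closest results come from Tauberian theory, because a Gaussian kernel mean is the Laplace transform of $\|X-y\|^2$. The classical ratio Tauberian theorem \cite[Section 2.10]{BGT} needs a doubling condition, which infinite-dimensional Gaussian measures violate \cite[Lemma 3.6]{LST}. For weighted series of independent identically distributed variables, Lifshits \cite{Lif} expressed small deviations through the Laplace transform, and Gao, Hannig and Torcaso \cite{GHT} proved comparison theorems. Closest of all is the theorem of Balkema \cite{Bal} that log-concave densities on the line with asymptotically equal Laplace transforms are asymptotically equal. It is a limit theorem for one kernel, and it assumes two-sided information on a whole tail of the transform.

In this study we replace the unspecified radius of \cite{HFP} by a prescribed one, with non-asymptotic and optimal bounds. The price is that the bandwidth must be allowed to vary and that a shape condition is imposed. We use log-concavity, which covers all the Gaussian models of \cite{HFP}, and we show that no such result holds for arbitrary measures. Under one-sided information we determine exactly which kernels of \cite[Theorem 1]{HFP} give a comparison. Under two-sided information we prove a local form of Balkema's theorem with the optimal remainder.

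Section \ref{sec:main} states these results. Section \ref{sec:app} applies them to the Gaussian pseudo-likelihood at an observed curve, and Section \ref{sec:disc} discusses their scope. The proofs are collected in the appendix.

\section{Kernel mean embedding and ball probabilities}\label{sec:main}

Let $\HH$ be a real infinite-dimensional separable Hilbert space and $B_r(y)$ its open ball with centre $y$ and radius $r$. For Borel probability measures $P_1,P_2$ and centres $y_1,y_2\in\HH$, put
\[
F_i(r)=P_i(B_r(y_i)).
\]
The case $y_1=y_2$ is the setting of \cite[Theorem 1]{HFP}, and $P_1=P_2$ is that of \cite[Corollary 2]{HFP}. In examples we identify $\R$ with a line in $\HH$ and take $y_1=y_2=0$.

A measure $P$ is \emph{log-concave} if $P(\theta A+(1-\theta)B)\ge P(A)^\theta P(B)^{1-\theta}$ for all compact $A,B$ and $0<\theta<1$. Gaussian measures and measures with a log-concave density on a finite-dimensional affine subspace are examples \cite{Bor}. If $P_i$ is log-concave, then $F_i$ is a log-concave function. This follows from inner regularity and the inclusion $\theta B_r(y)+(1-\theta)B_{r'}(y)\subseteq B_{\theta r+(1-\theta)r'}(y)$.

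\subsection{Ordered Kernel Means}

By Schoenberg's theorem \cite{Sch}, every non-constant continuous positive definite radial kernel on $\HH$ has the profile
\begin{equation}\label{eq:sch}
\psi(r)=\int_{(0,\infty)}e^{-\sigma r^2}\,\nu(d\sigma)
\end{equation}
for a probability measure $\nu$, up to an additive constant and a positive factor. These two normalizations do not affect the order of kernel means. We write $\Psi$ for the class of functions \eqref{eq:sch}, and
\[
M_i(s)=\int\psi(s\|x-y_i\|)\,P_i(dx),\qquad s>0,
\]
for the kernel mean at bandwidth $1/s$.

Some assumption on $P_2$ is needed before a radius can be prescribed. Take $P_2=a\delta_0+(1-a)\delta_1$ and $P_1=\delta_{\sqrt{1-a}}$ with $0<a<1$. Since $t\mapsto\psi(\sqrt t)$ is strictly convex, $M_2(s)>M_1(s)$ for every $\psi\in\Psi$ and every $s$. Nevertheless $F_1(1)=1$, while $F_2(1)=a$ is arbitrarily small.

For log-concave $P_2$ the outcome is decided by one index of the kernel. Define
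\[
k(s)=-\frac{s\psi'(s)}{\psi(s)},\qquad
\rho(s)=\log\int_0^1\frac{\psi(su)}{\psi(s)}\,du,
\]
\[
\iota(\psi)=\liminf_{\lambda\to\infty}\frac1\lambda\sup\{k(s):\rho(s)\le\lambda\}.
\]
For $\psi(r)=e^{-r^p}$, $0<p\le2$, we have $k(s)=ps^p$ and $\rho(s)\sim s^p$ as $s\to\infty$, so $\iota(\psi)=p$. For the inverse multiquadric kernels $(1+r^2)^{-\beta}$ the function $k$ is bounded, so $\iota(\psi)=0$.

\begin{thm}\label{thm:order}
Let $\psi\in\Psi$, let $P_2$ be log-concave, let $r>0$, and suppose that $a=F_2(r)>0$.
\begin{enumerate}
\item[(a)] If $\psi$ is log-concave and $a<1/e$, there is $s>0$ such that, for every probability measure $P_1$ and every $y_1$,
\begin{equation}\label{eq:order}
F_1(r)\le\frac{M_1(s)}{M_2(s)}\;e\,a\log\frac1a .
\end{equation}
\item[(b)] If $\iota(\psi)>0$, there are $a_0,\alpha>0$ depending only on $\psi$ such that, for $a\le a_0$, the same conclusion holds with $a^\alpha$ in place of $ea\log(1/a)$.
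\end{enumerate}
\end{thm}

Part (a) covers the Gaussian and Laplace kernels. In particular, if $M_2\ge M_1$ at all bandwidths, then
\[
F_1(r)\le e\,F_2(r)\log\frac1{F_2(r)}\qquad\text{for every $r$ with }0<F_2(r)<1/e .
\]
The next theorem shows that no kernel improves on \eqref{eq:order}, even by a constant factor. It also shows that the condition in (b) is necessary for any bound that tends to zero with $a$.

\begin{thm}\label{thm:ordersharp}
Let $\psi\in\Psi$, $0<a<1/e$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] There are log-concave $P_1,P_2$ and $r>0$ with $F_1(r)=1$, $F_2(r)=a$ and
\[
\sup_{s>0}\frac{M_1(s)}{M_2(s)}\;e\,a\log\frac1a\le1+\varepsilon .
\]
\item[(b)] If $\iota(\psi)=0$, there are log-concave $P_1,P_2$ and $r>0$ with $F_1(r)=1$, $F_2(r)=a$ and $\sup_{s>0}M_1(s)/M_2(s)\le1+\varepsilon$.
\end{enumerate}
\end{thm}

Every kernel in $\Psi$ is characteristic \cite{ZGD}. The two theorems therefore separate kernels that injectivity does not distinguish.

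\subsection{Nearly Proportional Kernel Means}

The logarithmic loss in \eqref{eq:order} disappears when both measures are log-concave and the ratio of their kernel means is nearly constant. For $p>0$ write
\[
m_i(\sigma)=\int e^{-\sigma\|x-y_i\|^p}\,P_i(dx),\qquad\sigma>0 .
\]
The Gaussian kernel corresponds to $p=2$ and the Laplace kernel to $p=1$. From $m_1$ alone we define a radius $r_\sigma$ and a window $J_\sigma$:
\[
t(\sigma)=\frac1\sigma-(\log m_1)'(\sigma),\qquad
v(\sigma)=\frac1{\sigma^2}+(\log m_1)''(\sigma),
\]
\[
r_\sigma=t(\sigma)^{1/p},\qquad
J_\sigma=\Big\{\tau:|\tau-\sigma|\le\frac1{2\sqrt{v(\sigma)}}\Big\}.
\]
Since $\log m_1$ is convex and non-increasing, we have $t\ge1/\sigma$, $t'=-v\le-\sigma^{-2}$ and $J_\sigma\subseteq[\sigma/2,3\sigma/2]$. Convexity also gives, for each $\delta>0$,
\[
-(\log m_1)'(\sigma)\le-\sigma^{-1}\log m_1(\sigma)\le\delta^p-\sigma^{-1}\log F_1(\delta).
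\]
Hence, if $y_1\in\operatorname{supp}P_1$, the map $\sigma\mapsto r_\sigma$ is a decreasing bijection of $(0,\infty)$, and every radius is of the form $r_\sigma$.

\begin{thm}\label{thm:ratio}
There are absolute constants $K,\varepsilon_0>0$ with the following property. Let $p\ge1$, let $P_1,P_2$ be log-concave, and let $\sigma>0$, $c>0$ and $0<\varepsilon\le\varepsilon_0$. If
\[
\Big|\log\frac{m_2(\tau)}{c\,m_1(\tau)}\Big|\le\varepsilon\quad\text{for all }\tau\in J_\sigma,
\]
then $F_1(r_\sigma)$ and $F_2(r_\sigma)$ are positive, and
\[
\Big|\log\frac{F_2(r_\sigma)}{c\,F_1(r_\sigma)}\Big|\le\frac{K}{\log\log(1/\varepsilon)} .
\]
\end{thm}

The constants do not depend on the measures, the centres, the radius or $p$. Letting $\sigma\to\infty$ gives the following limit statement. It is in substance Balkema's theorem \cite{Bal}, applied to ball probabilities.

\begin{cor}\label{cor:limit}
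Let $p\ge1$, let $P_i$ be log-concave with $y_i\in\operatorname{supp}P_i$ for $i=1,2$, and let $0<c<\infty$. Then $m_2(\sigma)/m_1(\sigma)\to c$ as $\sigma\to\infty$ if and only if $F_2(r)/F_1(r)\to c$ as $r\to0$. If this holds with $c>1$, then $F_2(r)>F_1(r)$ for all sufficiently small $r$.
\end{cor}

Neither the rate in Theorem \ref{thm:ratio} nor the range of $p$ can be improved, even when all bandwidths are available.

\begin{thm}\label{thm:ratiosharp}
In each of the following statements, $P_1$ and $P_2$ are log-concave measures on $\R$ whose supports contain the centre $0$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c_1>0$ such that, for each $p\ge1$ and all sufficiently small $\varepsilon$, some $P_1,P_2$ satisfy
\[
\sup_{\sigma>0}\Big|\log\frac{m_2(\sigma)}{m_1(\sigma)}\Big|\le\varepsilon,\qquad
\sup_{r>0}\,\log\frac{F_2(r)}{F_1(r)}\ge\frac{c_1}{\log\log(1/\varepsilon)} .
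\]
\item[(b)] There are $P_1,P_2$ such that $m_2(\sigma)/m_1(\sigma)$ has a finite positive limit as $\sigma\to\infty$ for every $0<p<1$, while $F_2(r)/F_1(r)$ has no limit as $r\to0$.
\end{enumerate}
\end{thm}

\section{Application to Gaussian Probability Measures}\label{sec:app}

A pseudo-likelihood is evaluated at an observed curve. We therefore take $p=2$ and $y_1=y_2=y$, with $y$ drawn from the model. Let $P_1=\mathcal N(\mu,C)$, where $C$ is injective with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and orthonormal eigenvectors $e_j$. By the Feldman--H\'ajek theorem \cite[Chapter 6]{Bog}, the Gaussian measures equivalent to $P_1$ are
\[
P_2=\mathcal N\big(\mu+C^{1/2}b,\;C^{1/2}(I+A)C^{1/2}\big),
\]
where $b\in\HH$, the operator $A$ is self-adjoint and Hilbert--Schmidt, and $I+A$ is positive and invertible. Put $A_{jl}=\langle Ae_j,e_l\rangle$ and
\[
w_j(\sigma)=\frac{2\sigma\lambda_j}{1+2\sigma\lambda_j},\qquad
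D(\sigma)=\frac12\sum_{j\ge1}A_{jj}\,w_j(\sigma)\big(1-w_j(\sigma)\big).
\]

\begin{thm}\label{thm:gauss}
For $P_1$-almost every $y$, as $\sigma\to\infty$,
\[
\frac{P_2(B_{r_\sigma}(y))}{P_1(B_{r_\sigma}(y))}\;\sim\;\frac{m_2(\sigma)}{m_1(\sigma)}\;\sim\;e^{-D(\sigma)}\,\frac{dP_2}{dP_1}(y).
\]
In particular, the small-ball ratio converges almost surely to $dP_2/dP_1$ if and only if $D(\sigma)\to0$.
\end{thm}

Thus the pseudo-likelihood ratio of two equivalent Gaussian models is always asymptotic to their small-ball ratio. The function $D$ need not converge, so the proof uses the local Theorem \ref{thm:ratio} and not merely Corollary \ref{cor:limit}.

If $\sum_j|A_{jj}|<\infty$, then $D(\sigma)\to0$ by dominated convergence, and both ratios recover the true likelihood ratio. This includes equivalent location models with a common covariance, without any condition on the decay of the eigenvalues.

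For covariance parameters there can be a bias. Let $\lambda_j\sim cj^{-\beta}$ with $\beta>1$, and let $Ae_j=(\theta/j)e_j$ with $\theta>-1$. Put $n=(2c\sigma)^{1/\beta}$ and read $D$ as a Riemann sum in $x=j/n$. Dominated convergence gives
\[
D(\sigma)\to\frac\theta2\int_0^\infty\frac{x^{-\beta}}{(1+x^{-\beta})^2}\,\frac{dx}x=\frac\theta{2\beta}.
\]
For Wiener measure on $L^2[0,1]$ we have $\beta=2$, and the small-ball ratio converges almost surely to $e^{-\theta/4}\,dP_2/dP_1$.

It is known that the differentiation theorem can fail for Gaussian measures; see Preiss, Riss and Ti\v{s}er \cite{PRT}. The recent preprint \cite{LDT} ties its validity to a spectral condition and also uses Gaussian-weighted averages. Theorem \ref{thm:gauss} addresses a different question: it gives the exact asymptotics for each individual Gaussian pair, whatever the spectrum.

\section{Conclusions and Discussion}\label{sec:disc}

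For log-concave models, kernel means control the probability of a prescribed small ball. A one-sided comparison is possible exactly when $\iota(\psi)>0$, and the Gaussian and Laplace kernels attain the best bound available to any radial kernel. A two-sided comparison is asymptotically lossless, with a worst-case error of exact order $1/\log\log(1/\varepsilon)$. The proofs for Section \ref{sec:main} do not use the inner product, so they hold for the same profiles on every separable Banach space.

Two questions are not settled here. We have decided which power-exponential kernels satisfy Corollary \ref{cor:limit}, but not which members of $\Psi$ do. Also, the measures in Theorem \ref{thm:ratiosharp}(a) are not Gaussian, and the rate may be faster within the Gaussian family.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:order}}

We replace a log-concave distribution function by a tangent exponential. This device is familiar from the tail comparison inequalities of Pinelis \cite{Pin} and Bentkus \cite{Ben}. Part (b) needs two further facts.

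\begin{lem}[Lata{\l}a \cite{Lat}]\label{lem:lat}
There is an absolute constant $K_0$ such that $P(uB)\le K_0\,u\,P(B)$ for $0<u\le1$, whenever $P$ is a log-concave probability measure on a separable Banach space and $B$ is a symmetric convex Borel set with $P(B)\le1/2$.
\end{lem}

\begin{lem}\label{lem:kernel}
Let $\psi\in\Psi$ and $V=-\log\psi$. Then $k$ is continuous, $k(0+)=0$, and $k(s)/s^2$ is non-increasing. Moreover $\rho(s/2)\le\rho(s)+\log2$, and
\begin{align}
V(su)-V(s)&\le\tfrac12k(s)(u^2-1), && u\ge0,\label{eq:k1}\\
V(s)-V(su)&\le\tfrac83(1-u)\big(\rho(s)+\log2\big), && \tfrac12\le u\le1.\label{eq:k2}
\end{align}
\end{lem}

\begin{proof}
By H\"older's inequality $t\mapsto V(\sqrt t)$ is concave. It is smooth on $(0,\infty)$, with derivative $k(s)/(2s^2)$ at $t=s^2$. This gives the continuity, the monotonicity and \eqref{eq:k1}. Taking $u=0$ gives $0\le k\le2V$, so $k(0+)=0$.

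The formula $e^{\rho(s)}=(s\psi(s))^{-1}\int_0^s\psi$ and the monotonicity of $\psi$ give $\rho(s/2)\le\rho(s)+\log2$ and $V(s)-V(s/2)\le\rho(s)+\log2$. Finally, concavity yields
\[
V(s)-V(su)\le\tfrac43(1-u^2)\big(V(s)-V(s/2)\big),\qquad\tfrac12\le u\le1,
\]
and \eqref{eq:k2} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
By scaling assume $r=1$. Put $L=\log(1/a)$ and $R=\|X-y_2\|$ with $X\sim P_2$. Since $\psi(s)F_1(1)\le M_1(s)$, we have
\[
F_1(1)\le\frac{M_1(s)}{M_2(s)}\cdot\frac{\E\,\psi(sR)}{\psi(s)},
\]
and it suffices to bound the last factor for one $s$.

The function $F_2$ is left-continuous, so it is positive near $1$. Hence $\log F_2$ has a supporting line at $1$:
\begin{equation}\label{eq:tangent}
F_2(u)\le e^{-L+\lambda(u-1)},\qquad u>0 .
\end{equation}
Here $\lambda>0$, because $F_2(u)\to1>a$ as $u\to\infty$.

(a) By \eqref{eq:tangent}, the variable $Y=L+\lambda(1-R)$ satisfies $\Pr(Y>x)\le e^{-x}$. Thus $\E e^{\theta Y}\le1/(1-\theta)$ for $0<\theta<1$. Take $\theta=1-1/L$. Since $V$ is convex and increases to infinity, $k(s)\to\infty$ as $s\to\infty$. So there is $s$ with $k(s)=\theta\lambda$. Convexity gives $V(sR)\ge V(s)+k(s)(R-1)$, and therefore
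\[
\frac{\E\,\psi(sR)}{\psi(s)}\le\E e^{\theta(Y-L)}\le\frac{e^{-\theta L}}{1-\theta}=eLe^{-L}.
\]

(b) Fix $0<c<\min\{1,\iota(\psi)\}$ and put $\Lambda=\max\{\lambda,L\}$. If $L$ exceeds a constant depending only on $\psi$, there is $s_1$ with $\rho(s_1)\le\Lambda/16$ and $k(s_1)\ge c\Lambda/16$. Let $s=s_1/2$ and assume also $L\ge32\log2$. Lemma \ref{lem:kernel} gives
\[
\rho(s)+\log2\le\Lambda/8,\qquad k\ge c\Lambda/64\ \text{ on }[s,2s].
\]
Put $u_1=1+L/(2\Lambda)\le3/2$, and split $\E\,\psi(sR)/\psi(s)$ into four parts.

\emph{The part $R<1/2$.} Lemma \ref{lem:lat} and \eqref{eq:tangent} give $F_2(u)\le2K_0u\,e^{-L-\lambda/2}$ for $u\le1/2$. Since $\psi$ decreases, this part is at most
\[
2K_0e^{-L-\lambda/2}\int_0^{1/2}\frac{\psi(su)}{\psi(s)}\,du\le2K_0e^{-L-\lambda/2+\Lambda/8}\le2K_0e^{-L/2}.
\]

\emph{The part $1/2\le R<1$.} By \eqref{eq:k2}, the integrand is at most $e^{\Lambda(1-R)/3}\le e^{L/4}e^{\lambda(1-R)/2}$. Since $\Pr(\lambda(1-R)>x)\le e^{-L-x}$, this part is at most $2e^{-3L/4}$.

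\emph{The part $1\le R<u_1$.} It is at most $F_2(u_1)\le e^{-L/2}$.

\emph{The part $R\ge u_1$.} It is at most
\[
\frac{\psi(su_1)}{\psi(s)}=\exp\Big(-\int_1^{u_1}k(su)\frac{du}u\Big)\le\exp\Big(-\frac{c\Lambda}{64}\log u_1\Big)\le e^{-cL/256}.
\]

For large $L$ the sum of the four parts is at most $e^{-cL/512}$. This proves (b) with $\alpha=c/512$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ordersharp}}

\begin{proof}
Let $L=\log(1/a)>1$. For $\lambda>0$ put $d=1+L/\lambda$. Let $P_1=\delta_1$, and let $P_2$ have density $\lambda e^{\lambda u}/(e^{\lambda+L}-1)$ on $[0,d]$. Both measures are log-concave and $M_1=\psi$. Since $F_2(1)<a$, there is $r>1$ with $F_2(r)=a$, and $F_1(r)=1$. It remains to bound $M_2(s)/\psi(s)$ from below, uniformly in $s$.

(a) Apply \eqref{eq:k1} and substitute $x=\lambda(d-u)$. With $\theta=k(s)/\lambda$ we obtain
\[
\frac{M_2(s)}{\psi(s)}\ge\int_0^{\lambda+L}\exp\Big(\theta(x-L)-\frac{\theta(x-L)^2}{2\lambda}-x\Big)dx .
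\]
Consider any sequence of pairs $(\lambda,\theta)$ with $\lambda\to\infty$ and $\theta\to\theta_*\in[0,\infty]$. By Fatou's lemma, the lower limit of the integral is at least $e^{-\theta_*L}/(1-\theta_*)$ if $\theta_*<1$, and is infinite otherwise. The minimum over $\theta_*$ is $eLe^{-L}$. Compactness of $[0,\infty]$ now gives
\[
\liminf_{\lambda\to\infty}\ \inf_{s>0}\frac{M_2(s)}{\psi(s)}\ge eLe^{-L},
\]
which proves (a).

(b) Let $\lambda\to\infty$ along a sequence on which $k_\lambda=\sup\{k(s):\rho(s)\le2\lambda\}$ is $o(\lambda)$. If $\rho(s)\le2\lambda$, then \eqref{eq:k1} gives
\[
\frac{M_2(s)}{\psi(s)}\ge\frac{\psi(sd)}{\psi(s)}\ge e^{-k_\lambda(d^2-1)/2}\to1 .
\]
If $\rho(s)>2\lambda$, we use that the density of $P_2$ is at least $\lambda e^{-\lambda-L}$ on $[0,1]$. It gives
\[
\frac{M_2(s)}{\psi(s)}\ge\lambda e^{-\lambda-L+\rho(s)}\ge\lambda e^{\lambda-L}\to\infty .
\]
Both lower bounds are independent of $s$, so (b) follows.
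\end{proof}

\subsection{Proof of Theorem \ref{thm:ratio} and Corollary \ref{cor:limit}}

In this subsection and the next, $K$ denotes an absolute constant that may change from line to line. We use the following standard facts \cite[Section 5]{LV}. If a real random variable $X$ has a log-concave density $f$, mean $0$ and variance $1$, then
\begin{equation}\label{eq:LV}
f\le1,\qquad\min\{\Pr(X\ge0),\Pr(X\le0)\}\ge1/e,\qquad\Pr(|X|>u)\le2e^{1-u}.
\end{equation}
The next lemma combines them with two classical tools: the two-constants argument for analytic functions, and the band-limited smoothing of Tauberian remainder theory (see \cite{Kor}).

\begin{lem}\label{lem:stab}
There are absolute constants $K,\varepsilon_0>0$ such that the following holds. Let $f$ be as above, let $g\ge0$ be log-concave, and let $0<\varepsilon\le\varepsilon_0$. Suppose that
\[
e^{-\varepsilon}\le\frac{\int e^{zx}g(x)\,dx}{\int e^{zx}f(x)\,dx}\le e^{\varepsilon}\qquad\text{for all }z\in[-\tfrac12,\tfrac12].
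\]
Then $f(0),g(0)>0$ and $|\log(g(0)/f(0))|\le K/\log\log(1/\varepsilon)$.
\end{lem}

\begin{proof}
\emph{Regularity of $f$.} By \eqref{eq:LV} and Chebyshev's inequality,
\[
\Pr(\tfrac1{10}\le X\le3)\ge\tfrac1e-\tfrac1{10}-\tfrac19>\tfrac18 .
\]
So $f\ge1/24$ at some point of $[\frac1{10},3]$, and likewise at some point of $[-3,-\frac1{10}]$. Hence $\log f$ is a concave function with values in $[-\log24,0]$ on $[-\frac1{10},\frac1{10}]$. It is therefore Lipschitz on $[-\frac1{15},\frac1{15}]$ with an absolute constant. As $0\le f\le1$, we conclude that
\begin{equation}\label{eq:lip}
f(0)\ge\tfrac1{24},\qquad|f(x)-f(x')|\le K|x-x'|\quad\text{for }x\in\R,\ |x'|\le\tfrac1{20}.
\end{equation}

\emph{Analytic continuation.} Let $H(z)=\int e^{zx}(g-f)(x)\,dx$ and $\ell=\log(1/\varepsilon)$. By \eqref{eq:LV} and the hypothesis, $H$ is continuous and bounded by $K$ on the strip $|\operatorname{Re}z|\le1/2$. It is analytic inside the strip, and $|H|\le K\varepsilon$ on $[-\frac12,\frac12]$.

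The function $H(z)\exp(\ell e^{i\pi z})$ is bounded on the upper half of the strip, and its modulus is at most $K$ on the boundary of that half-strip. The Phragm\'en--Lindel\"of principle and complex conjugation give
\begin{equation}\label{eq:PL}
|H(u+i\xi)|\le K\exp\big(-\ell e^{-\pi|\xi|}\cos\pi u\big),\qquad|u|\le\tfrac12,\ \xi\in\R .
\end{equation}

\emph{Regularity of $g$.} By \eqref{eq:PL}, $|H(z)|\le K\varepsilon^{1/4}$ for $|z|\le1/4$. Cauchy's estimates show that the moments of $g$ of orders $0,1,2$ are within $K\varepsilon^{1/4}$ of $1,0,1$. If $\varepsilon_0$ is small enough, we may apply \eqref{eq:lip} to the standardized version of $g$ and obtain $|g(x)-g(0)|\le K|x|$ for all $x$.

\emph{Smoothing.} Let $\chi$ be the probability density proportional to $(\sin(x/4)/x)^4$. Its first absolute moment is finite and its Fourier transform vanishes outside $[-1,1]$. Put $T=(\log\ell)/(2\pi)$ and $\chi_T(x)=T\chi(Tx)$. The regularity of $f$ and $g$ gives
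\[
|f*\chi_T(0)-f(0)|+|g*\chi_T(0)-g(0)|\le K/T .
\]
Fourier inversion and \eqref{eq:PL} give
\[
|(g-f)*\chi_T(0)|\le\frac1{2\pi}\int_{-T}^T|H(i\xi)|\,d\xi\le KTe^{-\sqrt\ell}\le K/T .
\]
Thus $|g(0)-f(0)|\le K/T$. Since $f(0)\ge1/24$, the lemma follows for small $\varepsilon_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
Let $G_i(u)=F_i(u^{1/p})$ for $u>0$, and $G_i(u)=0$ otherwise. These functions are log-concave, because $\log F_i$ is concave and non-decreasing and $u^{1/p}$ is concave for $p\ge1$. By Fubini's theorem,
\begin{equation}\label{eq:laplace}
m_i(\tau)=\tau\int_0^\infty e^{-\tau u}G_i(u)\,du .
\end{equation}
Differentiating $\log(m_1(\tau)/\tau)$ shows that the probability density $\sigma e^{-\sigma u}G_1(u)/m_1(\sigma)$ has mean $t=t(\sigma)$ and variance $v=v(\sigma)$. With $u=t+\sqrt v\,x$, define
\[
f(x)=\frac{\sigma\sqrt v}{m_1(\sigma)}\,e^{-\sigma u}G_1(u),\qquad
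g(x)=\frac{\sigma\sqrt v}{c\,m_1(\sigma)}\,e^{-\sigma u}G_2(u).
\]
Then $f$ is a log-concave density with mean $0$ and variance $1$, and $g$ is log-concave. For $z\in[-\frac12,\frac12]$ we have $\tau=\sigma-z/\sqrt v\in J_\sigma$, and
\[
\frac{\int e^{zx}g(x)\,dx}{\int e^{zx}f(x)\,dx}=\frac{m_2(\tau)}{c\,m_1(\tau)},\qquad
\frac{g(0)}{f(0)}=\frac{F_2(r_\sigma)}{c\,F_1(r_\sigma)} .
\]
Lemma \ref{lem:stab} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:limit}]
If $m_2/m_1\to c$, apply Theorem \ref{thm:ratio}, using that $J_\sigma\subseteq[\sigma/2,3\sigma/2]$ and that $r_\sigma$ decreases continuously to $0$.

Conversely, fix $\delta>0$. The range $u>\delta$ contributes at most $e^{-\sigma\delta}$ to $m_i(\sigma)$ in \eqref{eq:laplace}. This is negligible compared with $m_i(\sigma)\ge e^{-\sigma\delta/2}G_i(\delta/2)$. So every limit point of $m_2/m_1$ lies between the infimum and the supremum of $G_2/G_1$ on $(0,\delta]$. Now let $\delta\to0$.
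\end{proof}

\subsection{Proof of Theorem \ref{thm:ratiosharp}}

\begin{proof}[Proof of (a)]
We place a rapid oscillation at a rounded corner of a log-density. The curvature of the corner preserves log-concavity, and the oscillation has a doubly exponentially small Laplace transform.

\emph{The perturbation.} Define
\[
\gamma(x)=\frac1{2\pi}\int e^{-i\xi x}\exp\big(-\cosh(\xi/3)\big)\,d\xi .
\]
This function is real and even, and $\gamma(0)>0$. Since $\cos1>1/2$, moving the contour to $\operatorname{Im}\xi=\pm3$ gives $|\gamma^{(j)}(x)|\le Ke^{-3|x|}$ for $j=0,1,2$. By Fourier inversion and analytic continuation, $\int e^{zx}\gamma(x)\,dx=\exp(-\cos(z/3))$ for $|\operatorname{Re}z|<3$. The modulus of this integral is at most $\exp(-\frac12\cosh(\frac13\operatorname{Im}z))$.

Fix a smooth even probability density $\beta$ supported in $\{1\le|\xi|\le2\}$, and let $\varphi(x)=\int e^{i\xi x}\beta(\xi)\,d\xi$. This is a real Schwartz function. Put $\ell=\log(1/\varepsilon)$ and $T=6\log\ell$, with $\varepsilon$ so small that $T\ge4p$. Define
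\[
S(x)=\sqrt{x^2+T^{-2}},\qquad h(x)=\frac\eta T\,\varphi(Tx)\,\gamma(x)\,e^{S(x)} .
\]
We have $|S'|\le1$ and $S''(x)=T(1+T^2x^2)^{-3/2}$. The function $\gamma e^S$ and its first derivative are bounded by $Ke^{-2|x|}$, and its second derivative by $KTe^{-2|x|}$. As $\varphi$ is a Schwartz function, we can fix an absolute constant $\eta\in(0,1)$ such that
\begin{equation}\label{eq:h}
|h(x)|\le\tfrac12e^{-2|x|},\qquad|h'|\le\tfrac12,\qquad|h''|\le\tfrac12S'' .
\end{equation}
Inserting the Fourier representation of $\varphi$, we also obtain
\begin{equation}\label{eq:small}
\Big|\int e^{zx-S(x)}h(x)\,dx\Big|\le e^{-\frac12\cosh(T/3)}\le e^{-\ell^2/4},\qquad-2\le z\le2 .
\end{equation}

\emph{The measures.} For large $N$ let
\[
\omega_N(x)=(1+x/N)^{TN}e^{-Tx}\,\mathbf 1_{\{|x|<N\}} .
\]
Then $0\le\omega_N\le1$, and $\omega_N\to1$ locally uniformly as $N\to\infty$. For real $z$ let $\pi_z$ be the probability density proportional to $e^{zx-S(x)}\omega_N(x)$, and write $\pi_z(h)=\int h\,\pi_z$. Let $X_1$ have density $\pi_T$, let $X_2$ have density proportional to $(1+h)\pi_T$, and let $P_i$ be the law of $(N+X_i)^{1/p}$. Both supports contain $0$.

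Let $\phi_i$ be the log-density of $N+X_i$ on $(0,2N)$. By \eqref{eq:h},
\[
\phi_i'(u)\le TN/u+2,\qquad\phi_i''(u)\le-TN/u^2 .
\]
With $u=r^p$, it follows that
\[
\frac{d^2}{dr^2}\phi_i(r^p)=p^2r^{p-2}\Big(u\phi_i''(u)+\big(1-\tfrac1p\big)\phi_i'(u)\Big)\le p^2r^{p-2}\Big(2-\frac{TN}{pu}\Big)\le0 .
\]
So the density $pr^{p-1}e^{\phi_i(r^p)}$ of $P_i$ is log-concave.

\emph{The kernel means.} By construction,
\[
\frac{m_2(\sigma)}{m_1(\sigma)}=\frac{1+\pi_{T-\sigma}(h)}{1+\pi_T(h)} .
\]
The first inequality of the theorem follows once $\sup_{z\in\R}|\pi_z(h)|\le\varepsilon/4$. We verify this for small $\varepsilon$ and all sufficiently large $N$.

For $|z|\le2$ and large $N$, the normalizing integral of $\pi_z$ is bounded below by an absolute constant. Also $\int e^{zx-S}\omega_Nh$ converges to the integral in \eqref{eq:small} uniformly in $|z|\le2$, since $e^{2|x|}\gamma(x)$ is integrable. So $|\pi_z(h)|\le Ke^{-\ell^2/4}\le\varepsilon/4$ in this range.

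For $|z|>2$ put $x_0=4/\varepsilon$, and note that
\[
(\log\pi_z)'(x)=z-S'(x)-\frac{Tx}{N+x}.
\]
If $N$ is large, then $\pi_z$ increases on $(-N,2x_0]$ for every $z>2$. Hence $\pi_z\le1/x_0$ on $(-\infty,x_0]$, and \eqref{eq:h} gives
\[
|\pi_z(h)|\le\frac1{2x_0}+\frac12e^{-2x_0}\le\frac\varepsilon4 .
\]
For $z<-2$ the density decreases on $[-2x_0,N)$, and the same bound follows.

\emph{The balls.} At $r=N^{1/p}$ we have $F_2(r)/F_1(r)=(1+d_N)/(1+\pi_T(h))$, where $d_N=\E[h(X_1)\mid X_1<0]$. By dominated convergence,
\[
\lim_{N\to\infty}d_N=\frac\eta T\cdot\frac{\int_{-\infty}^0e^u\varphi(u)\gamma(u/T)\,du}{\int_{-\infty}^0e^{u-S(u/T)}\,du}.
\]
As $T\to\infty$, the last quotient tends to $\gamma(0)\int\beta(\xi)(1+\xi^2)^{-1}d\xi>0$. Since $|\pi_T(h)|\le\varepsilon/4=o(1/T)$, the quantity $\log(F_2(r)/F_1(r))$ is at least an absolute positive multiple of $1/T$ for small $\varepsilon$ and large $N$.
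\end{proof}

\begin{proof}[Proof of (b)]
Let $I_n=[2^{-n},2^{1-n}]$ for $n\ge1$. Let $U$ be affine on each $I_n$ and equal to $1/r$ at its endpoints. Let $\theta(r)=2^n\operatorname{dist}(r,\partial I_n)$ on $I_n$. The function $U$ is convex, and $U(r)\ge1/r$.

At $2^{-n}$ the derivative of $U$ jumps by $3\cdot2^{2n-1}$, and that of $\theta$ by $3\cdot2^n$, which is no larger. The remaining jumps of $\theta'$ are negative. Hence $U-\theta$ is convex. Let $P_1$ and $P_2$ have densities proportional to $e^{-U}$ and $e^{\theta-U}$ on $(0,1]$. They are log-concave, and $dP_2/dP_1=c\,e^\theta$ for a constant $c>0$.

We have $m_2(\sigma)/m_1(\sigma)=c\int e^\theta dQ_\sigma$, where $Q_\sigma$ has density proportional to $e^{-U(r)-\sigma r^p}$. On $I_n$ write $r=2^{-n}(1+u)$ with $0\le u\le1$, so that $\theta=\min\{u,1-u\}$. As a function of $u$, the log-density of $Q_\sigma$ has second derivative at least
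\[
\kappa_n=\tfrac14p(1-p)\,\sigma2^{-np}.
\]
The density is therefore $e^{\kappa_n(u-1/2)^2/2}$ times a convex function. Adding its values at $u$ and $1-u$, we see that the conditional density of $\theta$ on $[0,\frac12]$ is $e^{\kappa_n(1/2-\theta)^2/2}$ times a non-increasing function. Consequently the conditional mean of $e^\theta$ given $I_n$ tends to $1$ as $\kappa_n\to\infty$, uniformly in $n$.

For fixed $\Lambda$, the intervals with $\sigma2^{-np}\le\Lambda$ lie in $(0,2(\Lambda/\sigma)^{1/p}]$. Since $U(r)\ge1/r$, their total $Q_\sigma$-mass is at most $K\exp(\sigma-\frac12(\sigma/\Lambda)^{1/p})$. This tends to $0$ because $p<1$. It follows that $m_2(\sigma)/m_1(\sigma)\to c$.

Now let $R\sim P_1$. Almost everywhere on $(0,r)$ we have $-U'\ge1/(2r^2)$, so $\E[r-R\mid R<r]\le2r^2$. The function $\theta$ is bounded, and it is $(4/r)$-Lipschitz on $[r/2,r]$. Therefore
\[
\frac{F_2(r)}{F_1(r)}=c\,\E\big[e^{\theta(R)}\mid R<r\big]=c\,e^{\theta(r)}+O(r).
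\]
Since $\theta$ takes the values $0$ and $1/2$ on every $I_n$, this ratio has no limit.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

Under $P_1$ the scores $\xi_j=\lambda_j^{-1/2}\langle y-\mu,e_j\rangle$ are independent standard normal variables. Let $W_\sigma$ be the diagonal operator with entries $w_j(\sigma)$, and let $\Pi_n$ be the projection on the span of $e_1,\dots,e_n$. Below, $W$ is either of these operators and $w_j$ are its entries. We write $W\xi=\sum_jw_j\xi_je_j$, and define $W^{1/2}\xi$ in the same way. Both belong to $\HH$ for every $y$. Put
\[
q(W)=\langle AW\xi,W\xi\rangle-\sum_jA_{jj}w_j^2=\sum_{j,l}A_{jl}w_jw_l(\xi_j\xi_l-\delta_{jl}).
\]
The following lemma uses Rota's method of two successive conditional expectations \cite{Rota}.

\begin{lem}\label{lem:rota}
Almost surely, $q(\Pi_n)$ as $n\to\infty$ and $q(W_\sigma)$ as $\sigma\to\infty$ converge to the same limit.
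\end{lem}

\begin{proof}
Since $A$ is Hilbert--Schmidt, $q(\Pi_n)$ is a martingale bounded in $L^2$. Call its limit $q_\infty$. Let $\zeta_j$ be independent Brownian motions, independent of $\xi$. Put $Z_j(s)=s\sqrt{\lambda_j}\,\xi_j+\zeta_j(s)$, and let $\mathcal G_\sigma$ be generated by all $Z_j(s)$ with $s\le2\sigma$.

Given $\mathcal G_\sigma$, the $\xi_j$ are independent normal variables with variances $1-w_j$ and means
\[
\eta_j=\frac{\sqrt{\lambda_j}\,Z_j(2\sigma)}{1+2\sigma\lambda_j}.
\]
Given $\xi$, the $\eta_j$ are independent with means $w_j\xi_j$ and variances $w_j(1-w_j)$. Hence
\[
\E\big[\E[\xi_j\xi_l-\delta_{jl}\mid\mathcal G_\sigma]\;\big|\;\xi\big]=w_jw_l(\xi_j\xi_l-\delta_{jl}).
\]
It follows that $q(W_\sigma)=\E[Y_\sigma\mid\xi]$, where $Y_\sigma=\E[q_\infty\mid\mathcal G_\sigma]$.

Restrict $\sigma$ to the rationals. Since $Z_j(s)/s\to\sqrt{\lambda_j}\,\xi_j$, the martingale $Y_\sigma$ converges almost surely to $q_\infty$. Its supremum is in $L^2$ by Doob's inequality. Conditional dominated convergence gives, as $n\to\infty$,
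\[
\sup_{\sigma\ge n}|q(W_\sigma)-q_\infty|\le\E\Big[\sup_{\sigma\ge n}|Y_\sigma-q_\infty|\;\Big|\;\xi\Big]\to0\qquad\text{almost surely.}
\]
For each $y$ the function $q(W_\sigma)$ is continuous in $\sigma$, so the restriction to rationals can be dropped.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
\emph{The kernel means.} Put $B=W^{1/2}AW^{1/2}$ and $u=W^{1/2}\xi$, and define
\[
\Phi(W)=-\tfrac12\log\det(I+B)-\tfrac12\big\|(I+B)^{-1/2}(u-W^{1/2}b)\big\|^2+\tfrac12\|u\|^2 .
\]
Then $\Phi(\Pi_n)$ is the log-likelihood ratio of $(\xi_1,\dots,\xi_n)$. By martingale convergence it tends almost surely to $\log(dP_2/dP_1)(y)$.

The Gaussian kernel mean of $\mathcal N(\mu,C)$ at $y$ is \cite[Proposition 6]{HFP}
\begin{equation}\label{eq:gkm}
\det(I+2\sigma C)^{-1/2}\exp\big(-\sigma\langle(I+2\sigma C)^{-1}(y-\mu),y-\mu\rangle\big).
\end{equation}
For $W=W_\sigma$, the covariance $C_2$ of $P_2$ satisfies
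\[
I+2\sigma C_2=(I+2\sigma C)^{1/2}(I+B)(I+2\sigma C)^{1/2}.
\]
Applying \eqref{eq:gkm} to both measures gives $\Phi(W_\sigma)=\log(m_2(\sigma)/m_1(\sigma))$.

Let $z=W^{1/2}(AW\xi+b)$, so that $u-W^{1/2}b=(I+B)u-z$. Write $\det_2(I+B)=\det(I+B)e^{-\operatorname{tr}B}$ for the Carleman determinant. Expanding the square gives
\begin{align}
\Phi(W)+\tfrac12\sum_jA_{jj}w_j(1-w_j)
&=-\tfrac12\log{\det}_2(I+B)+\tfrac12q(W)\nonumber\\
&\quad+\langle b,W\xi\rangle-\tfrac12\langle(I+B)^{-1}z,z\rangle .\label{eq:phi}
\end{align}
We claim that the right side has the same almost sure limit along $\Pi_n$ and along $W_\sigma$.

In both cases $W^{1/2}\to I$ strongly, so $B\to A$ in Hilbert--Schmidt norm. Thus $\det_2(I+B)\to\det_2(I+A)>0$, and $(I+B)^{-1}\to(I+A)^{-1}$ in operator norm. The term $q(W)$ is covered by Lemma \ref{lem:rota}. The martingales $\langle b,\Pi_n\xi\rangle$ and $A\Pi_n\xi$ are bounded in $L^2$, so they converge almost surely, the second in $\HH$. Finally,
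\[
W_\sigma=\sum_{n\ge1}\big(w_n(\sigma)-w_{n+1}(\sigma)\big)\Pi_n .
\]
These weights are non-negative, each tends to $0$, and their sum tends to $1$. So $\langle b,W_\sigma\xi\rangle$ and $AW_\sigma\xi$ have the same limits as the two martingales, and $z$ has the same limit along both families. This proves the claim.

The sum on the left of \eqref{eq:phi} vanishes for $\Pi_n$ and equals $2D(\sigma)$ for $W_\sigma$. Therefore
\begin{equation}\label{eq:as}
\log\frac{m_2(\sigma)}{m_1(\sigma)}+D(\sigma)\to\log\frac{dP_2}{dP_1}(y)\qquad\text{almost surely.}
\end{equation}

\emph{The balls.} The exponent in \eqref{eq:gkm} is convex in $\sigma$. Differentiating the logarithm of the determinant twice therefore gives $\sigma^2v(\sigma)\ge\frac12\sum_jw_j(\sigma)^2$. For $\tau\ge\sigma/2$ we have
\[
|D'(\tau)|\le\frac1{2\tau}\sum_j|A_{jj}|\,w_j(\tau)\le\frac1\sigma\sum_j|A_{jj}|\,w_j(\sigma).
\]
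Hence
\[
\sup_{\tau\in J_\sigma}|D(\tau)-D(\sigma)|\le\frac{\sum_j|A_{jj}|\,w_j(\sigma)}{\|w(\sigma)\|_{\ell^2}} .
\]
Since $0\le w_j\le1$ and $\|w(\sigma)\|_{\ell^2}\to\infty$, the unit vectors $w(\sigma)/\|w(\sigma)\|_{\ell^2}$ tend weakly to $0$. As $(A_{jj})\in\ell^2$, the right side tends to $0$.

Together with \eqref{eq:as}, this shows that for almost every $y$ the hypothesis of Theorem \ref{thm:ratio} holds with $c=e^{-D(\sigma)}(dP_2/dP_1)(y)$ and with $\varepsilon\to0$ as $\sigma\to\infty$. Both asymptotic equivalences follow. The last assertion holds because $P_1$ has full support, so that $r_\sigma$ runs through all radii.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bal} A.~A. Balkema. On the Laplace transforms of logconcave densities. \emph{Publ. Inst. Math. (Beograd) (N.S.)} 71(85):9--19, 2002.

\bibitem{Ben} V. Bentkus. On Hoeffding's inequalities. \emph{Ann. Probab.} 32:1650--1673, 2004.

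\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{Bog} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{Bor} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12:239--252, 1974.

\bibitem{DH} A. Delaigle and P. Hall. Defining probability density for a distribution of random functions. \emph{Ann. Statist.} 38:1171--1193, 2010.

\bibitem{GHT} F. Gao, J. Hannig and F. Torcaso. Comparison theorems for small deviations of random series. \emph{Electron. J. Probab.} 8(21):1--17, 2003.

\bibitem{HFP} S. Hayati, K. Fukumizu and A. Parvardeh. Kernel mean embedding of probability measures and its applications to functional data analysis. arXiv:2011.02315, 2020.

\bibitem{Kor} J. Korevaar. \emph{Tauberian Theory: A Century of Developments}. Springer, 2004.

\bibitem{LST} H. Lambley, T.~J. Sullivan and S. Taylor. On the Onsager--Machlup functional of the infinite-dimensional angular central Gaussian distribution and related measures. arXiv:2611.04781, 2026.

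\bibitem{Lat} R. Lata{\l}a. On the equivalence between geometric and arithmetic means for log-concave measures. In \emph{Convex Geometric Analysis}, MSRI Publications 34, pages 123--127. Cambridge University Press, 1999.

\bibitem{LDT} \emph{The Lebesgue differentiation theorem in infinite dimensions}. Preprint, arXiv:2612.15441, 2026.

\bibitem{Lif} M.~A. Lifshits. On the lower tail probabilities of some random series. \emph{Ann. Probab.} 25:424--442, 1997.

\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30:307--358, 2007.

\bibitem{Pin} I. Pinelis. Optimal tail comparison based on comparison of moments. In \emph{High Dimensional Probability}, Progress in Probability 43, pages 297--314. Birkh\"auser, 1998.

\bibitem{PRT} D. Preiss, E. Riss and J. Ti\v{s}er. A set of positive Gaussian measure with uniformly zero density everywhere. \emph{J. Eur. Math. Soc.} 23:2439--2466, 2021.

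\bibitem{Rota} G.-C. Rota. An ``Alternierende Verfahren'' for general positive operators. \emph{Bull. Amer. Math. Soc.} 68:95--102, 1962.

\bibitem{Sch} I.~J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39:811--841, 1938.

\bibitem{WD} G. Wynne and A.~B. Duncan. A kernel two-sample test for functional data. \emph{J. Mach. Learn. Res.} 23, 2022.

\bibitem{WN} G. Wynne and S. Nagy. Statistical depth meets machine learning: kernel mean embeddings and depth in functional data analysis. arXiv:2105.12778, 2021.

\bibitem{ZGD} J. Ziegel, D. Ginsbourger and L. D\"umbgen. Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. arXiv:2206.07588, 2022.

\end{thebibliography}

\end{document}
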